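# The minimum-cost transportation problem with conflicts: a rounding theorem and a bicriteria classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the transportation problem with conflicts (TPC), every supply node and every demand node has a conflict graph, and may not trade with two nodes that are adjacent in it. The minimum-cost version is inapproximable already for very simple conflict graphs. We show that it nevertheless retains a form of the integrality of the classical transportation problem. Suppose that, in a fractional plan, the edges in conflict with any used edge carry at most $\varepsilon_0$ units in total at either end, where $\varepsilon_0>0$ is an absolute constant. Then a conflict-free integral plan of no greater cost can be found in polynomial time, for arbitrary conflict graphs and with all supplies and demands met exactly.

We then determine, for unit capacities and up to a constant factor, how many conflicts per shipment a polynomial-time algorithm must tolerate in order to reach the optimal cost. If no conflict graph has an induced star with more than $\sigma\ge2$ leaves, then $\sigma+O(\sqrt{\sigma\log\sigma})$ conflicts at either end suffice. Unless P = NP, the leading term is optimal, and every hereditary class containing a star with $\sigma$ leaves requires at least $(\sigma-1)/4$. For arbitrary capacities, $O(\sigma/\delta)$ conflicts suffice if supplies and demands may be missed by a fraction $\delta$.

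**Keywords** Transportation problem · Conflict graph · Bicriteria approximation · Discrepancy · Computational complexity

## 1 Introduction

The classical transportation problem is easy for a well-known reason: every fractional plan can be replaced by an integral plan that is no more expensive. This property is lost when certain pairs of shipments may not be combined.

Such restrictions are common. A hospital does not place patients of different gender in one room (Vancroonenburg et al. 2014). A terminal keeps certain containers out of the same row (Cao 1992). An advertiser avoids customers who live close together, while a customer does not want offers from similar companies (Chen et al. 2016). Ficker et al. (2021) unify these settings in the transportation problem with conflicts (TPC), and ask how its complexity and approximability depend on the class of the conflict graphs. They obtain approximation algorithms for several maximization variants. For the original objective, meeting all demands at minimum cost, they rule out constant-factor approximation even when the conflict graph is a matching or a path.

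Two questions remain for the minimum-cost problem. Is there a general condition under which the conflicts can be resolved at no cost? And, since paying more does not help in general, for which conflict graphs does it help to tolerate a few conflicts per shipment? We answer the first question with a rounding theorem for arbitrary conflict graphs on both sides. We answer the second for every hereditary class of conflict graphs. In both answers the guarantees are independent of the size of the network.

The rest of this section contains the definitions and the related literature. Section 2 gives an overview of the results. Section 3 proves the lower bounds, Sect. 4 gives the algorithms and the resulting classification, and Sect. 5 concludes.

### 1.1 Problem statement

An instance of TPC is a complete bipartite graph $(S\cup D,E)$ with the following data, in which all numbers are nonnegative integers.

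- **S:** Supply node $i$ has a supply $s_i$ and a set $C_i$ of forbidden pairs of demand nodes.
- **D:** Demand node $j$ has a demand $d_j$ and a set $F_j$ of forbidden pairs of supply nodes.
- **E:** Edge $e$ has a capacity $u_e$ and a weight $w_e$.

We write $b_v$ for the supply or demand of node $v$, and $E(v)$ for the set of edges at $v$. For $T\subseteq E$, let $x(T)=\sum_{e\in T}x_e$.

A *fractional plan* is a vector $x$ with $0\le x\le u$ and $x(E(v))=b_v$ for all $v$. Its cost is $w\cdot x$. A *plan* is an integral fractional plan. An edge $e$ is *used* if $x_e>0$.

Two edges at $v$ are *in conflict* if their other ends form a forbidden pair of $v$. For $e\in E(v)$, let $N_v(e)$ be the set of edges at $v$ in conflict with $e$. A plan is *$t$-tolerant* if, for every used edge $e$ and each end $v$ of $e$, at most $t$ edges of $N_v(e)$ are used. In such a plan every node can divide its shipments into $t+1$ batches without conflicts.

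A $0$-tolerant plan is *conflict-free*. The problem min-TPC asks for a cheapest conflict-free plan. We denote its cost by OPT, with OPT $=\infty$ if there is none.

### 1.2 Terminology and notation

The *conflict graph* of a node is the graph whose edges are its forbidden pairs; isolated vertices are ignored. An instance is *one-sided* if all $C_i$ are empty. A graph class is *hereditary* if it is closed under taking induced subgraphs.

For $e=(i,j)$, put $\bar u_e=\min\{u_e,s_i,d_j\}$. An instance has *unit capacities* if $\bar u_e\le1$ for all $e$. This includes all instances with unit supplies. A *$\delta$-plan* is an integral vector $x$ with $0\le x\le u$ and $|x(E(v))-b_v|\le\delta b_v$ for all $v$. Tolerance is defined for $\delta$-plans in the same way as for plans.

**Definition 1** The *load* of a vector $x\ge0$ is the maximum of $x(N_v(e))$ over all used edges $e$ and both ends $v$ of $e$.

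An integral vector of load at most $t$ is $t$-tolerant.

**Definition 2** The *star number* of a graph is the largest size of an independent set contained in the neighbourhood of a vertex. For a class $\mathcal G$, let $\sigma(\mathcal G)$ be the supremum of the star numbers of its members.

Line graphs and unit interval graphs have star number at most 2. Unit disk graphs, which describe conflicts by geographic proximity, have star number at most 5. If every item has at most $\sigma$ attributes, and items conflict when they share one, then the star number is at most $\sigma$. None of these classes has bounded degree. Trees, interval graphs, split graphs and complete bipartite graphs have unbounded star number.

We write $\varphi(t)=\sqrt{t\ln(2t)}$ for $t\ge1$. We use the following standard consequence of total unimodularity, which we call *flow rounding*. Given $\xi,c\in\mathbb Q^E$, one can find in polynomial time an integral $\xi'$ with $c\cdot\xi'\le c\cdot\xi$ in which every coordinate $\xi_e$, and every sum $\xi(E(v))$, is replaced by its floor or its ceiling.

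### 1.3 Related literature

#### 1.3.1 Transportation with conflicts

**Minimum cost:** Goossens and Spieksma (2009) prove that one-sided min-TPC has no constant-factor approximation unless P = NP. Vancroonenburg et al. (2014) prove this for complete bipartite conflict graphs, and Ficker et al. (2021) for matchings and paths.

**Maximum weight:** If supplies and demands are only upper bounds, a conflict can be resolved by cancelling a shipment. The approximation algorithms of Chen et al. (2016) and Ficker et al. (2021) belong to this setting. The model of Chen et al. also has a threshold on the number of conflicts allowed. Our tolerance is in the same spirit, but is counted per shipment.

#### 1.3.2 Other related problems

**Independent transversals:** Let the vertices of a graph of maximum degree $\Delta$ be partitioned into classes of size $k$. Haxell (2001) shows that an independent set meeting every class exists if $k\ge2\Delta$, and Szabó and Tardos (2006) show that $k=2\Delta-1$ does not suffice. Aharoni et al. (2007) add weights, Graf et al. (2022) give algorithms, and Aharoni and Berger (2006) replace the partition by a matroid. These results concern one partition or one matroid. A transportation plan must satisfy two systems of equations at once.

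Alon (1992) obtains a partition into independent transversals by repeated halving, followed by a last phase that removes the remaining conflicts one matching at a time. Our proof of Theorem 4(a) follows this outline.

**Dependent rounding:** Gandhi et al. (2006) round a fractional plan so that supplies and demands are preserved and the edges at each node are negatively correlated. On a network with $n$ nodes, this turns load $\lambda$ into load $O(\lambda+\log n)$. See Bansal (2019) for a general framework, and Rohwedder et al. (2025) for a cost-preserving scheme. The dependence on $n$ comes from a union bound. The usual remedy, the Lovász Local Lemma, does not apply directly, because the rounding changes whole cycles at a time.

**Discrepancy:** Guo et al. (2026) give a polynomial-time algorithm for the Komlós problem that controls the largest eigenvalue of a weighted Gram matrix; see also Bansal (2026). Our Lemma 2 adapts their method to the equations of a transportation problem. Rounding one binary digit at a time by means of a discrepancy bound is classical (Lovász et al. 1986).

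**Disjunctive constraints:** Darmann et al. (2011) and Pferschy and Schauer (2013) study matchings and flows in which any two edges may be in conflict. We show next that our rounding theorem is false in that generality.

## 2 A preview

In TPC, conflicting edges share a node. The following example shows why this matters.

Join a supply node to a demand node by $k\ge2$ internally disjoint paths of $2k+1$ edges each. Let all supplies and demands be 1, and give all other edges capacity 0. Put $1/k$ on the odd-numbered edges of each path and $1-1/k$ on the even-numbered ones. This is a fractional plan, and every plan uses all odd-numbered edges of some path.

Suppose that the first and last edge of each path were in conflict. Then the load would be $1/k$, but no conflict-free plan would exist. If instead all odd-numbered edges of each path were pairwise in conflict, the load would be 1, but every plan would have a shipment in conflict with $k$ others.

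Our main result says that neither effect occurs in TPC. For arbitrary conflict graphs and capacities, the following can be done in polynomial time and at no extra cost (Theorem 4).

1. A fractional plan of load at most an absolute constant $\varepsilon_0$ can be rounded to a conflict-free plan.
2. A fractional plan of load at most $\lambda$, where $\lambda\ge1$, can be rounded to a plan of load at most $\lambda+O(\varphi(\lambda))$.

Without conflicts, the first statement is the integrality of the transportation polytope. It also contains the weighted independent transversal theorem, up to the constant. To see this, make each vertex a unit supplier, and let each class of size $k$ have a private demand node of demand $k-1$. The remaining units go to one further demand node, whose conflict graph is the given graph. The uniform fractional plan has load at most $\Delta/k$. In particular, the examples of Szabó and Tardos show that $\varepsilon_0\le1/2$.

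Now suppose that we want a polynomial-time algorithm whose cost is at most OPT, and that P $\ne$ NP. Let $\sigma\ge2$.

1. For unit capacities and star number at most $\sigma$, tolerance $\sigma+O(\varphi(\sigma))$ suffices (Theorem 5). The leading term cannot be improved (Theorem 2).
2. Every hereditary class containing a star with $\sigma$ leaves needs tolerance at least $(\sigma-1)/4$ (Theorem 1).
3. For arbitrary capacities and star number at most $\sigma$, tolerance $O(\sigma/\delta)$ suffices for a $\delta$-plan (Theorem 6). With $\delta=0$, no constant tolerance suffices even for cliques (Theorem 3).

Theorem 7 combines these statements into a classification of all hereditary classes.

## 3 Proofs of the lower bounds

Call a family of instances *$t$-hard* if it is NP-hard to distinguish those with a conflict-free plan of cost 0 from those with no $t$-tolerant plan of cost 0. For such a family, no polynomial-time algorithm finds a $t$-tolerant plan whose cost is within any factor of OPT, unless P = NP.

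All instances in this section are one-sided and uncapacitated, that is, $u_{(i,j)}=\min\{s_i,d_j\}$. We list the *free* edges, which have weight 0. All other edges have weight 1. Only certain demand nodes, called *homes*, have forbidden pairs, and all other demand nodes have demand 1.

Each proof remains valid if every demand node is given the union of the conflict sets of the homes. Thus, for classes closed under disjoint union, the lower bounds also hold with identical conflict sets.

### 3.1 When the conflict graphs are stars

We reduce from (2,2)-SAT, which is NP-hard (Ratner and Warmuth 1990).

**Given:** A formula in conjunctive normal form in which each variable has exactly two positive and two negative occurrences.

**Question:** Is the formula satisfiable?

**Theorem 1** *Let $\sigma\ge2$ and $t<\lfloor\sigma/2\rfloor/2$. One-sided instances with unit supplies, whose nonempty conflict graphs are stars with at most $\sigma$ leaves, are $t$-hard. This remains true if $t$-tolerant $\delta$-plans with $\delta<1$ are accepted.*

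*Proof* Put $\beta=\lfloor\sigma/2\rfloor$. Let the formula have $m$ clauses and $L$ occurrences of literals. Two occurrences are *opposite* if one is the negation of the other. Each occurrence is opposite to two others, so there are $L$ opposite pairs.

- **S:** Each occurrence has a *centre* and $2\beta$ *leaves*. The leaves form two *bundles* of size $\beta$, one for each opposite pair containing the occurrence. There are also $\beta L-m$ *fillers*. All supplies are 1.
- **D:** Each occurrence has a home with demand $2\beta$. A clause with $r$ occurrences has $r-1$ nodes of demand 1. Each opposite pair has a *pool* of $\beta$ nodes of demand 1.
- **F:** At the home of an occurrence, its centre forms a forbidden pair with each of its leaves.
- **E:** A centre has free edges to its home and to the nodes of its clause. A leaf has free edges to its home and to the pool of its bundle. A filler has free edges to all homes.

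Total supply and total demand both equal $3\beta L+L-m$.

Suppose that the formula is satisfiable, and choose one true occurrence in each clause. Send the chosen centres home, and the other centres to the clause nodes. An opposite pair contains at most one chosen occurrence. Fill its pool with the bundle of that occurrence, or with either bundle if there is none. Send the remaining leaves home, and complete the homes with fillers. This plan has cost 0 and is conflict-free.

Conversely, take a $t$-tolerant $\delta$-plan of cost 0. Since $\delta<1$, all supplies and demands of value 1 are met exactly. Hence every clause has an occurrence whose centre is sent home.

Suppose that two such occurrences are opposite. Their pool takes only $\beta$ of the $2\beta$ leaves in the two corresponding bundles. One of the two homes therefore receives its centre and at least $\beta/2>t$ of its leaves, a contradiction. So these occurrences can all be made true, and the formula is satisfiable. □

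The instance has $O(\beta L)$ nodes. Taking $\beta$ to be a large fixed power of $L$ gives the following.

**Corollary 1** *For every $\eta>0$, instances with $n$ nodes and unit supplies whose nonempty conflict graphs are stars are $n^{1-\eta}$-hard.*

### 3.2 When the conflict graphs are complete multipartite graphs or cliques

An instance of Label Cover is a bipartite graph with label sets $\Sigma_L,\Sigma_R$ for its two sides and a map $\pi_e:\Sigma_L\to\Sigma_R$ for each edge $e$. A labelling satisfies $e$ if $\pi_e$ maps the label of its left end to the label of its right end.

For every $\gamma>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can. This holds for biregular graphs whose two degrees and label sets depend only on $\gamma$ (Arora et al. 1998; Raz 1998; Feige 1998). We need a standard consequence in the style of Lund and Yannakakis (1994).

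**Lemma 1** *For every integer $c\ge1$ there is an integer $q_0$ such that the following holds for every positive multiple $q$ of $q_0$. Given a set $U$ and $|U|/q$ groups of $q$-element subsets of $U$, it is NP-hard to distinguish between two cases:*

- *YES: one set can be chosen from each group so that the chosen sets partition $U$.*
- *NO: no choice of at most $c$ sets from each group covers $U$.*

*Proof* Take $\gamma<1/c^2$, and let $d_L,d_R$ be the left and right degrees. Replace each left vertex by $d_L$ copies, each right vertex by $d_R$ copies, and each edge by all edges between the copies of its ends. The new graph is regular of degree $d=d_Ld_R$. The optimal fraction of satisfied edges is unchanged, as one sees by selecting a random copy of each vertex.

Let $U$ consist of all pairs $(e,\omega)$, where $e$ is an edge and $\omega\subseteq\Sigma_R$. Each vertex has a group, with one set per label. The set of a left vertex with label $\alpha$ contains the pairs $(e,\omega)$ with $e$ at that vertex and $\pi_e(\alpha)\in\omega$. The set of a right vertex with label $\alpha$ contains those with $e$ at that vertex and $\alpha\notin\omega$. All sets have size $q_0=d\,2^{|\Sigma_R|-1}$, and there are $|U|/q_0$ groups.

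A labelling that satisfies all edges gives a partition of $U$. Conversely, suppose that lists of at most $c$ labels per vertex give a cover. For an edge $e$, let $\omega$ be the list of its right end. The right end does not cover $(e,\omega)$, so $\pi_e$ maps some label in the list of the left end into $\omega$. Random labels from the lists therefore satisfy an expected fraction at least $1/c^2>\gamma$ of the edges.

For a multiple of $q_0$, replicate the elements of $U$. □

**Theorem 2** *For every $\eta\in(0,1)$ and all sufficiently large $\sigma$, one-sided instances with unit supplies, whose nonempty conflict graphs are complete multipartite with star number at most $\sigma$, are $(1-\eta)\sigma$-hard.*

*Proof* Apply Lemma 1 with $c=\lceil2/\eta\rceil$. For $\sigma\ge2q_0/\eta$ there is a multiple $q$ of $q_0$ with $(1-\eta/2)\sigma\le q\le\sigma$. Sets that occur more than once are treated as distinct.

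- **S:** There is a node $i(p)$ for each $p\in U$, and a node $i(Q,p)$ for each set $Q$ and each $p\in Q$. All supplies are 1.
- **D:** Each group has a home with demand $q$. For each $Q$ and $p\in Q$ there is a node $j(Q,p)$ with demand 1.
- **F:** At the home of a group, $i(Q,p)$ and $i(Q',p')$ form a forbidden pair whenever $Q$ and $Q'$ are distinct sets of that group.
- **E:** The free edges join $i(p)$ to every $j(Q,p)$, and join $i(Q,p)$ to $j(Q,p)$ and to the home of the group of $Q$.

The conflict graphs are complete multipartite with parts of size $q$, so their star number is at most $\sigma$.

In the YES case, for each chosen $Q$ and each $p\in Q$, send $i(Q,p)$ home and send $i(p)$ to $j(Q,p)$. For the other sets, send $i(Q,p)$ to $j(Q,p)$. This plan has cost 0 and is conflict-free.

In the NO case, take any plan of cost 0. Each $i(p)$ serves some $j(Q,p)$, which forces $i(Q,p)$ to go home. The sets represented at the homes therefore cover $U$, and some home receives from more than $c$ sets. The least represented of these sets contributes fewer than $q/c$ of the $q$ units. Each of its shipments to this home is in conflict with more than $(1-1/c)q\ge(1-\eta)\sigma$ others. □

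**Theorem 3** *For every constant $t$, one-sided instances with arbitrary supplies, whose nonempty conflict graphs are cliques, are $t$-hard.*

*Proof* Use the preceding construction with $c=t+1$ and $q=q_0$, but merge the nodes $i(Q,p)$, $p\in Q$, into one node $i(Q)$ with supply $q$. The conflict graphs become cliques, and the YES case is unchanged.

In a plan of cost 0, if $i(p)$ serves $j(Q,p)$, then $i(Q)$ can send at most $q-1$ units to nodes of demand 1. It must therefore send at least one unit home. In the NO case, some home thus receives from at least $t+2$ suppliers, which are pairwise in conflict. □

The proof also works if every pair of suppliers is forbidden at every demand node. The remark of Ficker et al. (2021, Sect. 2) that this case is polynomially solvable thus needs a restriction such as unit capacities.

## 4 Rounding and approximation for min-TPC

### 4.1 Min-TPC meets discrepancy

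The basic step splits a set of edges into two halves. The split must be balanced at every node, and nearly balanced on every set $N_v(e)$.

**Lemma 2** *There is an absolute constant $K_1\ge1$ with the following property. Let $H\subseteq E$, let $a_e$ be a positive integer for each $e\in H$, and let $\Delta\ge1$ be an integer. Let $\mathcal T$ be a list of subsets of $H$ such that*

- *each $T\in\mathcal T$ consists of at most $\Delta$ edges, all incident with one node, and*
- *each edge belongs to at most $2\Delta$ members of $\mathcal T$.*

*Then one can find, in deterministic polynomial time, a vector $y\in\{-1,1\}^H$ such that*

$$|y(T)|\le K_1\varphi(\Delta)\quad\text{for all }T\in\mathcal T,\tag{1}$$

*and such that every node $v$ incident with $H$ satisfies*

$$\Big|\sum_{e\in H\cap E(v)}a_ey_e\Big|<2\max_{e\in H\cap E(v)}a_e.\tag{2}$$

The weighted Gram matrix, the concave correction of the weights and the curvature estimate below follow Guo et al. (2026, Sect. 4) and the earlier work cited there. Their argument needs a constant fraction of the remaining dimensions to be free, whereas the equations at the nodes may use up almost all of them. We therefore count dimensions only against the edges in sets that are still large. This is where the common node of each $T$ is needed. We also use polynomial weights and a resolvent, so that all computations are rational.

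*Proof* Let $m=|H|\ge1$. We move a point $y\in[-1,1]^H$, starting from $y=0$. An edge is *alive* if $|y_e|<1$, and $A$ denotes the set of alive edges. The other coordinates are never changed again.

Let $\deg(v)$ be the number of alive edges at $v$. We move within the space

$$W=\Big\{h\in\mathbb R^H:\ h_e=0\text{ for }e\notin A,\ \ \sum_{e\in H\cap E(v)}a_eh_e=0\text{ whenever }\deg(v)\ge2\Big\}.$$

If $A\neq\emptyset$, then $A$ contains an even cycle, or a path between two nodes with $\deg=1$. Alternating the values $\pm1/a_e$ along it shows that $W\ne\{0\}$.

**The potential.** Choose an integer $\kappa\ge1000$ with $\kappa=\Theta(\sqrt{\Delta/\ln(2\Delta)})$, and put $\theta=1/\kappa$. Let

$$f(\xi)=1+\theta\xi-160\theta^2\xi^2,\qquad\psi=\ln f.$$

On $[-1,1]$ we have $0.99\le f\le1.01$, the derivative $\psi'''$ is bounded by an absolute constant, and

$$|\psi'|\le2\theta,\qquad-640\theta^2\le\psi''\le-160\theta^2,\qquad\psi(\xi)\ge\theta\xi-320\theta^2.\tag{3}$$

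A *row* is a pair $r=(T,\pm)$ with $T\in\mathcal T$. The set $T$ and its two rows are *active* if $|T\cap A|\ge16$. Let $\chi_r\in\{0,1\}^H$ be the incidence vector of $T\cap A$, and define

$$p_r=\frac1{8\Delta^2}\prod_{e\in T}f(\pm y_e),\qquad M=\sum_{r\text{ active}}p_r\,\chi_r\chi_r^{\mathsf T}.$$

The matrix $M$ is positive semidefinite and has nonnegative entries. We shall keep its spectral norm $\|M\|$ below 1. Put $R=(I-M)^{-1}=\sum_{k\ge0}M^k$, and let

$$\Phi=\mathbf 1^{\mathsf T}R\,\mathbf 1,\qquad\Psi=\Phi-\|y\|_2^2.$$

We note four properties.

- Initially every row sum of $M$ is at most $4\Delta\cdot\Delta/(8\Delta^2)=1/2$. Hence $\|M\|\le1/2$ and $\Psi\le2m$.
- We always have $\Phi\ge m$, and so $\Psi\ge0$.
- Removing edges from $A$ does not increase any entry of $M$, so it increases neither $\|M\|$ nor $\Phi$.
- The largest eigenvalue of $M$ has a nonnegative unit eigenvector, whose inner product with $\mathbf 1$ is at least 1. Hence $\Phi\ge1/(1-\|M\|)$.

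Derivatives below are taken along a line $y+\tau h$, with $A$ held fixed.

**Claim.** *If $A\neq\emptyset$ and $\|M\|<1$, then $\Phi''\le0$ in some nonzero direction $h\in W$.*

Let $B$ be the union of the sets $T\cap A$ over all active $T$. If some nonzero $h\in W$ vanishes on $B$, then $M$ is constant in that direction and we are done. So assume that restriction to $B$ is injective on $W$. In particular $B\ne\emptyset$.

Every edge of $B$ is incident with a node $v$ with $\deg(v)\ge16$. Counting variables and equations gives

$$\dim W\ \ge\ \sum_{v:\deg(v)\ge2}\Big(\frac{\deg(v)}2-1\Big)\ \ge\sum_{v:\deg(v)\ge16}\frac{\deg(v)}4\ \ge\ \frac{|B|}4.$$

In what follows, sums over $r$ range over the active rows. Each of them has at least 16 ones, so

$$\operatorname{tr}M=\sum_rp_r\|\chi_r\|_1\le\frac1{16}\sum_rp_r\|\chi_r\|_1^2=\frac1{16}\mathbf 1_B^{\mathsf T}M\mathbf 1_B\le\frac{|B|}{16}.$$

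Thus at most $|B|/8$ eigenvalues of $M$ exceed $1/2$.

Put $z=R\mathbf 1$, and note that $z\ge\mathbf 1$. The vector $M'z$ depends linearly on $h$. Let $W'$ be the subspace of those $h\in W$ for which $M'z$ is orthogonal to all eigenvectors of $M$ with eigenvalue above $1/2$. Then $\dim W'\ge|B|/8$.

Define

$$g_r=(\ln p_r)',\qquad\mu_r=p_r(\chi_r\cdot z)^2,\qquad\rho_e=\sum_{r:\,\chi_r(e)=1}\mu_r.$$

Then $\rho_e>0$ for $e\in B$. By (3), $g_r$ is a linear form in the variables $h_e$ with $\chi_r(e)=1$, and its coefficients have absolute value at most $2\theta$. Let $Q(h)=\sum_r\mu_rg_r^2$.

Differentiating $R$ twice gives

$$\Phi''=z^{\mathsf T}M''z+2(M'z)^{\mathsf T}R\,(M'z).$$

Since $p_r''=p_r\big(g_r^2+(\ln p_r)''\big)$, it follows from (3) that

$$z^{\mathsf T}M''z\le Q(h)-160\theta^2\sum_{e\in B}\rho_eh_e^2.$$

For the second term, let $C$ be the matrix with columns $\sqrt{p_r}\,\chi_r$. Then $M=CC^{\mathsf T}$, so $\|C\|\le1$. Moreover $M'z=C\zeta$, where $\zeta_r=\sqrt{p_r}\,g_r\,(\chi_r\cdot z)$. Hence $\|M'z\|_2^2\le\|\zeta\|_2^2=Q(h)$.

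For $h\in W'$, the vector $M'z$ lies in the span of the eigenvectors of $R$ with eigenvalue at most 2. We obtain

$$\Phi''\le5Q(h)-160\theta^2\sum_{e\in B}\rho_eh_e^2\qquad(h\in W').\tag{4}$$

In the coordinates $\sqrt{\rho_e}\,h_e$, $e\in B$, the positive semidefinite form $Q$ has diagonal entries at most $4\theta^2$. Its trace is thus at most $4\theta^2|B|$. The image of $W'$ in these coordinates has dimension at least $|B|/8$, so any orthonormal basis of it contains a vector with $Q\le32\theta^2$. For this vector, the right-hand side of (4) is at most 0. This proves the claim.

**The step size.** Suppose that $\Phi(y)\le4m$, so that $\|M\|\le1-1/(4m)$. Consider the points of $[-1,1]^H$ within distance $1/m^2$ of $y$ in the maximum norm. On this region each $p_r$ is at most $\exp(2\theta/m)\le1+1/(8m)$ times its value at $y$. Hence $\|M\|\le1-1/(8m)$ and $\|R\|\le8m$ there.

For $\|h\|_\infty\le1$ and $k\le3$, the $k$-th derivative of $p_r$ is $O(m^k)p_r$ in absolute value. So the $k$-th derivative of $M$ has norm $O(m^k)$. Repeated use of $R'=RM'R$ now shows that the first three derivatives of $\Psi$ on this region are at most $P=c_0m^8$ in absolute value, for a suitable absolute integer $c_0\ge2$.

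**The algorithm.** While $A\ne\emptyset$, perform the following iteration.

1. Find a rational $h\in W$ with $\|h\|_\infty=1$ and $\Phi''\le0$. Choose its sign so that $\Psi'\le0$.
2. Replace $y$ by $y+\tau h$, where $\tau\le1/P$ is as large as possible subject to staying in $[-1,1]^H$.
3. With $Z=4P^3$, apply flow rounding to the vector $(Za_ey_e)_e$. Divide coordinate $e$ of the result by $Za_e$ to obtain the new $y$.
4. Update $A$.

By the claim, the Hessian of $\Phi$ restricted to $W$ is not positive definite. It is a rational matrix, so symmetric Gaussian elimination finds the vector required in Step 1.

Step 3 changes each coordinate by at most $1/Z$, stays in $[-1,1]^H$, and fixes the coordinates equal to $\pm1$. It also preserves every equation $\sum_{e\in H\cap E(v)}a_ey_e=0$ that holds before it. It ensures that all numbers have polynomial length.

In Step 1 we have $\Psi''\le-2\|h\|_2^2\le-2$. As long as $\Phi\le4m$ at the start of the iteration, Taylor's theorem shows that Step 2 changes $\Psi$ by at most

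$$-\tau^2+P\tau^3/6\le-\tau^2/2.$$

Step 3 increases $\Psi$ by at most $P/Z=1/(4P^2)$, and Step 4 does not increase it.

An iteration with $\tau=1/P$ therefore decreases $\Psi$ by at least $1/(4P^2)$. Any other iteration removes an edge from $A$, and increases $\Psi$ by at most $1/(4P^2)$. By induction, $\Psi\le3m$ and $\Phi\le4m$ hold at the start of every iteration. Since $\Psi\ge0$, the algorithm stops after $O(mP^2)$ iterations, with $y\in\{-1,1\}^H$.

**The guarantees.** Consider a node $v$. Its sum $\sum a_ey_e$ is still 0 when $\deg(v)\le1$ holds for the first time, either initially or at the end of an iteration. After that at most one of its coordinates changes, by less than 2 in total. This proves (2).

If $T$ is never active, then $|y(T)|\le15$. Otherwise, consider the start of the last iteration in which $T$ is active. Both its rows satisfy $p_r\le\|M\|<1$. By (3), at that moment

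$$|y(T)|\le\frac{\ln(8\Delta^2)}\theta+320\,\theta\Delta=O(\varphi(\Delta)).$$

This iteration changes $y(T)$ by at most 1. Afterwards at most 15 edges of $T$ are alive, and they change $y(T)$ by at most 30. This proves (1). □

### 4.2 Rounding a fractional plan

Put $G(t)=t+4K_1\varphi(t)$. Fix an integer $t_0\ge2$ such that, for all $t\ge t_0$,

$$\varphi(2t)\le\tfrac32\varphi(t),\qquad\varphi(3t)\le2\varphi(t),\qquad G(2t)\le3t.\tag{5}$$

**Lemma 3** *Let $a_e$, $e\in E$, be positive integers, let $c\in\mathbb Q^E$, and let $x\in\mathbb Q_{\ge0}^E$ have load at most $\lambda$. Let $k\ge1$ be a power of two with $k\lambda\ge t_0$. In deterministic polynomial time one can find a vector $x'$ such that:*

1. *$kx'$ is integral, $\lfloor x\rfloor\le x'\le\lceil x\rceil$, and $c\cdot x'\le c\cdot x$;*
2. *the load of $x'$ is at most $G(k\lambda)/k$;*
3. *every node $v$ satisfies $\big|\sum_{e\in E(v)}a_e(x'_e-x_e)\big|\le\frac3k\max_{e\in E(v)}a_e$;*
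4. *if $a_e=1$ for all $e\in E(v)$ and $x(E(v))$ is an integer, then $x'(E(v))=x(E(v))$.*

*Proof* Let $k^*$ be the smallest power of two with $k^*\ge k|E|^2$. For $\ell=k^*,k^*/2,\dots,k$ we construct a vector $x^\ell$ such that $\ell x^\ell$ is integral and has load at most $G(\ell\lambda)$. The output is $x'=x^k$.

To obtain $x^{k^*}$, apply flow rounding to $k^*x$ with costs $c$, and divide by $k^*$. No new edge becomes used. The load of $k^*x^{k^*}$ is at most $k^*\lambda+|E|\le G(k^*\lambda)$.

Suppose that $x^{2\ell}$ has been constructed. Put $\xi=2\ell x^{2\ell}$ and $t=\ell\lambda\ge t_0$. Let $\Delta$ be the maximum of 1 and the load of $\xi$, so that $\Delta\le G(2t)\le3t$. Let $H$ be the set of edges with $\xi_e$ odd. Let $\mathcal T$ contain the set $N_v(e)\cap H$ for each edge $e$ with $\xi_e>0$ and each end $v$ of $e$.

Each of these sets consists of at most $\Delta$ edges at one node. If $e'\in H$ belongs to $N_v(e)$, then $v$ is an end of $e'$ and $e\in N_v(e')$. Since $e'$ is used, $N_v(e')$ contains at most $\Delta$ used edges. Thus $e'$ belongs to at most $2\Delta$ members of $\mathcal T$.

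Take $y$ from Lemma 2, and extend it by zero outside $H$. Conditions (1) and (2) also hold for $-y$, so we may assume that $c\cdot y\le0$. Put

$$x^\ell=x^{2\ell}+\frac y{2\ell}.$$

Then $\ell x^\ell=(\xi+y)/2$ is integral. Each changed coordinate moves to an adjacent multiple of $1/\ell$, so the bounds $\lfloor x\rfloor\le x^\ell\le\lceil x\rceil$ persist and no new edge becomes used. By (1) and (5), the load of $\ell x^\ell$ is at most

$$\tfrac12\big(G(2t)+K_1\varphi(3t)\big)\le t+3K_1\varphi(t)+K_1\varphi(t)=G(t).$$

This proves the first two statements.

For the third, let $a$ be the largest $a_e$ at $v$. The initial rounding changes the weighted sum at $v$ by at most $|E|a/k^*\le a/k$. By (2), the step from $2\ell$ to $\ell$ changes it by at most $a/\ell$. These changes add up to at most $3a/k$.

For the fourth, the initial rounding preserves the integer $x(E(v))$. In each later step, $\xi(E(v))$ is even by induction, so an even number of edges of $H$ meet $v$. Then $y(E(v))$ is even, and by (2) it is 0. □

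**Theorem 4** *There are absolute constants $\varepsilon_0>0$ and $K$ with the following property. Consider any instance of TPC, with rational weights of arbitrary sign, and a rational fractional plan $x$ of load at most $\lambda$. In deterministic polynomial time one can find a plan $X$ with $\lfloor x\rfloor\le X\le\lceil x\rceil$ and $w\cdot X\le w\cdot x$ such that:*

*(a) if $\lambda\le\varepsilon_0$, then $X$ is conflict-free;*

*(b) if $\lambda\ge1$, then $X$ has load at most $\lambda+K\varphi(\lambda)$.*

*Proof* We use Lemma 3 with $c=w$ and $a_e=1$ for all $e$, so its output is again a fractional plan.

If $\lambda>\varepsilon_0$, apply the lemma with $k=1$ and the load bound $\max\{\lambda,t_0\}$. The result is a plan of load at most $G(\max\{\lambda,t_0\})$. For $\lambda\ge1$ and a suitable $K$, this is at most $\lambda+K\varphi(\lambda)$, which proves (b).

For (a), define

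$$\Delta_0=\lfloor G(t_0)\rfloor,\qquad k=2^{3\Delta_0},\qquad\varepsilon_0=t_0/k.$$

Apply Lemma 3 with this $k$ and the load bound $\varepsilon_0$. We obtain a fractional plan $x'$ such that $kx'$ is integral and has load at most $\Delta_0$.

Call a used edge of $x'$ *critical* if it is in conflict with another used edge. Every critical edge satisfies $kx'_e\le\Delta_0$. At each node $v$, the conflicts among the used edges form a graph of maximum degree at most $\Delta_0$. By greedy edge colouring, split these conflicting pairs into $2\Delta_0$ matchings $\mathcal M_{v,1},\dots,\mathcal M_{v,2\Delta_0}$.

We now perform $3\Delta_0$ rounds, each of which halves the denominator. Write the current fractional plan as $\xi/(2\ell)$ with $\xi$ integral, and let $H$ be the set of edges with $\xi_e$ odd. Every node meets an even number of edges of $H$. Divide these edges into pairs at every node.

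The pairs at the supply nodes form a perfect matching on the set $H$, and so do the pairs at the demand nodes. The union of two matchings is bipartite. Hence some $y\in\{-1,1\}^H$ gives opposite signs to the two edges of every pair. Extend $y$ by zero, and replace it by $-y$ if necessary to have $w\cdot y\le0$. Then $(\xi+y)/(2\ell)$ is a fractional plan with denominator $\ell$. It is no more expensive, uses no new edge, and lies between $\lfloor x\rfloor$ and $\lceil x\rceil$.

In the first $\Delta_0$ rounds, choose the pairs arbitrarily. A round replaces a numerator $\xi_e$ by at most $\lceil\xi_e/2\rceil$. From then on, every critical edge therefore has numerator 0 or 1.

In round $\Delta_0+r$, consider the pairs of $\mathcal M_{v,r}$ whose two edges are both still used. These edges have numerator 1, so they belong to $H$. Include these pairs in the pairing at $v$, for every $v$. In each of them one edge receives the sign $-1$ and is never used again.

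After the last round the denominator is 1, and every conflicting pair has lost an edge. □

**Corollary 2** *Every rational fractional plan of load at most $\varepsilon_0$ is a convex combination of conflict-free plans.*

*Proof* Otherwise some rational weight vector would make it strictly cheaper than every conflict-free plan, contradicting Theorem 4(a). □

### 4.3 Min-TPC with unit capacities

**Theorem 5** *There is a deterministic polynomial-time algorithm with the following guarantee. Given an integer $\sigma\ge1$ and an instance with unit capacities whose conflict graphs have star number at most $\sigma$, it either reports correctly that no conflict-free plan exists, or returns a $(\sigma+K\varphi(\sigma))$-tolerant plan of cost at most* OPT. *For $\sigma=1$ the returned plan is conflict-free.*

*Proof* In a conflict-free plan, the used edges of any set $N_v(e)$ correspond to an independent set in a neighbourhood of the conflict graph of $v$. There are thus at most $\sigma$ of them, and each carries one unit. So the linear program

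$$\min\{w\cdot x:\ x\text{ is a fractional plan},\ x(N_v(e))\le\sigma\text{ for all }v\text{ and all }e\in E(v)\}$$

is a relaxation of min-TPC. If it is infeasible, there is no conflict-free plan. Otherwise apply Theorem 4(b) to an optimal solution.

For $\sigma=1$, each conflict graph is a disjoint union of cliques. Route the edges of each clique through an auxiliary arc of capacity 1. The problem then becomes a minimum-cost flow problem. □

### 4.4 Min-TPC with arbitrary capacities

By Theorem 3, we must now allow some deviation from the supplies and demands.

**Theorem 6** *There is a deterministic polynomial-time algorithm with the following guarantee. Given an integer $\sigma\ge1$, a rational $\delta\in(0,1)$ and an instance whose conflict graphs have star number at most $\sigma$, it either reports correctly that no conflict-free plan exists, or returns an $O(\sigma/\delta)$-tolerant $\delta$-plan of cost at most* OPT.

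*Proof* Put $a_e=\max\{1,\lfloor\delta\bar u_e/6\rfloor\}$, so that $\bar u_e/a_e\le12/\delta$. Every conflict-free plan satisfies

$$\sum_{e'\in N_v(e)}\frac{x_{e'}}{a_{e'}}\le\frac{12\sigma}\delta\qquad\text{for all }v\text{ and all }e\in E(v).$$

If no fractional plan satisfies these inequalities, we report that there is no conflict-free plan. Otherwise let $x$ be a cheapest fractional plan that does.

Apply Lemma 3 to the vector $(x_e/a_e)_e$, with $c_e=w_ea_e$, $k=1$ and $\lambda=\max\{t_0,12\sigma/\delta\}$. Call the integral output $Y$, and put

$$X_e=\min\{a_eY_e,\bar u_e\}.$$

The vector $X$ is integral and respects the capacities. Since $w\ge0$, it costs at most $w\cdot x\le$ OPT. It uses only edges used by $Y$, so it is $G(\lambda)$-tolerant, and $G(\lambda)=O(\sigma/\delta)$.

It remains to check the supplies and demands. If $a_e=1$, then $Y_e\le\lceil x_e\rceil\le\bar u_e$, and so $X_e=Y_e$. If $a_e>1$, then $a_eY_e<\bar u_e+a_e\le(1+\delta/6)\bar u_e$. In both cases

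$$(1-\delta/6)\,a_eY_e\le X_e\le a_eY_e.$$

If $a_e=1$ for all edges at $v$, then $X(E(v))=b_v$ by statement 4 of Lemma 3. At any other node, the largest $a_e$ is at most $\delta b_v/6$. By statement 3, the sum $\sum_{e\in E(v)}a_eY_e$ then differs from $b_v$ by at most $\delta b_v/2$. Hence $(1-\delta)b_v\le X(E(v))\le(1+\delta)b_v$. □

### 4.5 The classification

Say that tolerance $t$ is *achievable* for a class $\mathcal G$ if some polynomial-time algorithm returns a $t$-tolerant plan of cost at most OPT on every instance that has a conflict-free plan and whose nonempty conflict graphs belong to $\mathcal G$.

**Theorem 7** *Assume that P $\ne$ NP. Let $\mathcal G$ be a hereditary class, and let $\sigma=\sigma(\mathcal G)$.*

1. *For unit capacities, the least achievable tolerance is 0 if $\sigma\le1$, and lies between $(\sigma-1)/4$ and $\sigma+K\varphi(\sigma)$ if $2\le\sigma<\infty$. No constant tolerance is achievable if $\sigma=\infty$.*
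2. *For unit capacities and the class of all graphs of star number at most $\sigma$, the least achievable tolerance is $(1+o(1))\sigma$ as $\sigma\to\infty$.*
3. *For arbitrary capacities, with $\delta$-plans accepted for a fixed $\delta\in(0,1)$, a constant tolerance is achievable if and only if $\sigma<\infty$.*
4. *For arbitrary capacities and exact supplies and demands, a constant tolerance is achievable if and only if $\mathcal G$ has bounded maximum degree.*

*The lower bounds hold for one-sided instances, even if the cost may exceed* OPT *by an arbitrary factor.*

*Proof* A hereditary class of star number $\sigma$ contains every star with at most $\sigma$ leaves. The first statement thus follows from Theorems 1 and 5, the second from Theorems 2 and 5, and the third from Theorems 1 and 6.

For the fourth, if all degrees are at most $t$, then every plan is $t$-tolerant and the conflicts can be ignored. If the degrees are unbounded, then Ramsey's theorem, applied to large neighbourhoods, shows that $\mathcal G$ contains all stars or all cliques. Theorem 1 or Theorem 3 then applies. □

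## 5 Conclusion

Because conflicts in TPC occur only between edges at a common node, a fractional plan of small load can be made integral and conflict-free at no cost. The same rounding shows that, for unit capacities, the largest induced star determines up to a constant factor how many conflicts per shipment must be accepted.

We have not optimized the constants or the running time, and the value of $\varepsilon_0$ given by the proof is very small. Its best value is at most $1/2$ and remains to be determined. For individual classes with large star number, a factor of about 4 separates our upper and lower bounds. Finally, we have not classified the case of identical conflict sets for classes that are not closed under disjoint union.
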